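\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\LPif}{\leftarrow}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\head}[1]{\mathit{head}(#1)}
\newcommand{\body}[1]{\mathit{body}(#1)}
\newcommand{\pbody}[1]{\mathit{body}^+(#1)}
\newcommand{\nbody}[1]{\mathit{body}^-(#1)}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\ap}{\mathsf{ap}}
\newcommand{\bl}{\mathsf{bl}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\rdy}{\mathsf{rdy}}
\newcommand{\Rdy}{\mathit{Rdy}}
\newcommand{\Far}{\mathit{Far}}
\newcommand{\tags}{\mathit{tags}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\TS}{\mathcal{S}}
\newcommand{\TD}{\mathcal{D}}
\newcommand{\pref}[2]{n_{#1}\prec n_{#2}}

\title{Nearly Optimal Modular Compilation of Preferences\\ in Logic Programs}
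\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delgrande, Schaub, and Tompits showed that the order-preserving answer sets of
a logic program with preferences on its rules can be obtained by translation
into a regular extended logic program. For $k$ rules, their translation has
$\Theta(k^2)$ new atoms and at least $k^3$ ground rules. We give smaller
translations and prove them nearly optimal among \emph{modular} encodings.
These are nondisjunctive propositional programs that reproduce the consistent
preferred answer sets one-to-one, even after rules without preferences are
added. For a \emph{static} order, linear size and $k$ new atoms suffice. In the
worst case, modular encodings of polynomial size need $k-O(\log k)$ new atoms,
and saving a constant fraction of the atoms forces exponential size. For
\emph{dynamic} preferences, size $O(\|\Pi\|+k^2)$ suffices, where $\|\Pi\|$ is
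the size of the input. When preference atoms may occur in both heads and
bodies, modular encodings need size $k^2/(\log k)^{O(1)}$ on some inputs of
size $O(k)$, even if the derived preferences need not be output. The lower
bounds use no complexity-theoretic assumption.
\end{abstract}

\section{Introduction}

Rules that admit exceptions usually come with some indication of which rule
is to give way in a conflict. A negotiated clause of a contract overrides a
standard one, and a guideline for a particular group of patients overrides the
general guideline. Sometimes the ranking is fixed in advance. In other cases
it depends on the circumstances, and so has to be derived along with
everything else.

Delgrande, Schaub, and Tompits~\cite{dst00} showed that both kinds of
preference, \emph{static} and \emph{dynamic}, can be handled within answer set
programming. Their translation $\TT$ turns an ordered program into a regular
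one by adding control atoms, or \emph{tags}. Their main theorem
\cite[Theorem~4]{dst00} says that, for a static order, the translated program
yields exactly the answer sets that can be generated in an order-preserving
way. The journal version~\cite{dst03} extends this characterisation to dynamic
preferences and gives a simplified translation for static ones. A solver has
to process the ground program produced by such a compiler, which raises the
question of how many rules and atoms the compilation really requires.

In this paper we answer the question, up to lower-order terms in the static
case and polylogarithmic factors in the dynamic case, for \emph{modular}
encodings. An encoding is modular if its consistent answer sets correspond
one-to-one to the preferred ones, and continue to do so when arbitrary rules
without preferences are added. This allows the prioritised part of a knowledge
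base to be compiled once and then reused. We show that $\TT$ has this
property. For a program $\Pi$ with $k$ rules and size $\|\Pi\|$, the
worst-case bounds are as follows.

\begin{center}
\small
\begin{tabular}{llll}
\hline
 & earlier \cite{dst00,dst03} & here & lower bound (modular encodings)\\
\hline
static, new atoms & $\Theta(k^2)$ & $k$ & $k-O(\log k)$ at polynomial size\\
dynamic, ground size & $\Theta(\|\Pi\|+k^3)$ & $O(\|\Pi\|+k^2)$
 & $k^2/(\log k)^{O(1)}$, with $\|\Pi\|=O(k)$\\
\hline
\end{tabular}
\end{center}

The new translations are short, and most of the work goes into the last
column. The lower bounds hold for all modular encodings by propositional
extended programs without disjunction, however they are computed and whatever
their new atoms mean. The dynamic one uses programs with preference atoms in
both heads and bodies.

We first fix notation and recall $\TT$. We then present the two translations
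and state their properties, followed by the lower bounds and some remarks on
their scope. Related work is discussed before the conclusion. All proofs not
given on the spot are in the appendix.

\section{Definitions and Notation}

A \emph{literal} is a propositional atom $A$ or its classical negation
$\neg A$. A \emph{rule} $r$ has the form
\[
L_0\LPif L_1,\dots,L_m,\naf L_{m+1},\dots,\naf L_n
\]
with literals $L_i$. We write $\head r=L_0$, $\pbody r=\{L_1,\dots,L_m\}$,
$\nbody r=\{L_{m+1},\dots,L_n\}$, and $\body r$ for the whole right-hand side.
A \emph{program} $P$ is a finite set of rules. Its \emph{size} $\|P\|$ is the
number of occurrences of literals in it. A set of literals is identified with
the corresponding set of facts. Logarithms are binary, and
$[n]=\{1,\dots,n\}$.

A program is \emph{basic} if it does not contain $\mathit{not}$. For a basic
$P$, let $\Cn(P)$ be the least set of literals closed under its rules. A set
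$X$ \emph{defeats} $r$ if $\nbody r\cap X\neq\emptyset$. The \emph{reduct}
$P^X$ consists of the rules $\head r\LPif\pbody r$ for all $r\in P$ not
defeated by $X$. An \emph{answer set} of $P$ is a consistent set $X$ with
$\Cn(P^X)=X$ \cite{gl91}. The inconsistent answer set is disregarded
throughout. A rule $r$ is \emph{generating} for $X$ if $\pbody r\subseteq X$
and $X$ does not defeat $r$.

In an \emph{ordered program} $\Pi=\{r_1,\dots,r_k\}$, each rule $r$ has a name
$n_r$, and rules with different names count as different. Besides
\emph{regular} atoms, the rules may contain \emph{preference atoms}
$\pref r{r'}$, for $r,r'\in\Pi$, which say that $r'$ has priority over $r$.
We write $r<_Xr'$ if $(\pref r{r'})\in X$. The program $\TT(\Pi)$ of
\cite{dst00} consists of the following rules, for $r,r',r''\in\Pi$,
$L^+\in\pbody r$, and $L^-\in\nbody r$:
\[
\begin{array}{rcl@{\qquad}rcl}
\head r&\LPif&\ap(r) & \ok(r)&\LPif&\ok'(r,r_1),\dots,\ok'(r,r_k)\\
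\ap(r)&\LPif&\ok(r),\body r & \ok'(r,r')&\LPif&\naf(\pref r{r'})\\
\bl(r)&\LPif&\ok(r),\naf L^+ & \ok'(r,r')&\LPif&(\pref r{r'}),\ap(r')\\
\bl(r)&\LPif&\ok(r),L^- & \ok'(r,r')&\LPif&(\pref r{r'}),\bl(r')\\
\neg(\pref{r'}r)&\LPif&\pref r{r'} &
\pref r{r''}&\LPif&(\pref r{r'}),(\pref{r'}{r''}).
\end{array}
\]
The atoms formed with $\ap$, $\bl$, $\ok$, and $\ok'$ are its tags. Tags are
always new atoms. The \emph{preferred answer sets} of $\Pi$ are the answer sets
of $\TT(\Pi)$ with the tags deleted.

A \emph{statically ordered program} is a pair $(\Pi,<)$, where $\Pi$ has no
preference atoms and $<$ is a strict partial order on $\Pi$. We write
$|{<}|$ for the number of pairs in the order.

\begin{definition}[\cite{dst00}]\label{def:preserving}
An answer set $X$ of $\Pi$ is \emph{$<$-preserving} if its generating rules
have an enumeration $\langle r_i\rangle$ such that, with
$Z_i=\{\head{r_j}\mid j<i\}$:
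\begin{enumerate}
\item $\pbody{r_i}\subseteq Z_i$;
\item if $r_i<r_j$, then $j<i$; and
\item if $r_i<r'$ and $r'$ is not generating, then
$\pbody{r'}\not\subseteq X$ or $Z_i$ defeats $r'$.
\end{enumerate}
\end{definition}

By \cite[Theorem~4]{dst00}, these are the preferred answer sets of
$\Pi\cup\{\pref r{r'}\mid r<r'\}$, apart from preference literals. Accordingly,
by the preferred answer sets of $(\Pi,<)$ we mean the $<$-preserving ones.

Let $\Pi$ be an ordered program of either kind, and let $P$ be a program meant
to encode it. An atom of $P$ is \emph{auxiliary} unless it is a regular atom
occurring in $\Pi$. In particular, preference atoms used by $P$ are auxiliary.
A \emph{context} is a program $Q$ containing neither preference atoms nor
auxiliary atoms of $P$. In $\Pi\cup Q$, the rules of $Q$ get fresh names and
take part in no preference. The \emph{visible part} of a set of literals
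consists of its literals over the regular atoms occurring in $\Pi\cup Q$.

\begin{definition}\label{def:modular}
$P$ is a \emph{modular encoding} of $\Pi$ if, for every context $Q$, there is
a bijection between the answer sets of $P\cup Q$ and the preferred answer sets
of $\Pi\cup Q$ that preserves visible parts.
\end{definition}

The definition does not require $P$ to be built rule by rule, or to be
efficiently computable.

\section{Compiling Preferences with Few Tags}

Translation $\TT$ examines a rule only after all higher rules have been dealt
with, and it records this separately for each pair of rules. Both precautions
can be relaxed. It is enough to delay the derivation of a rule's \emph{head}.
The test of whether the rule is applicable or blocked can run at any time, and
a single tag $\st(r)$, for ``settled'', can record that it has finished.

In the dynamic case, it is moreover enough to wait along those preferences
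that the program can derive directly. Let
\[
H=\{(r,r')\mid \pref r{r'}\text{ is the head of a rule of }\Pi\},
\]
and let $K$ be the set of rules occurring in pairs of $H$. Then $|H|\le k$ and
$|K|\le2|H|$. We use a tag $\rdy(r,r')$ for each $(r,r')\in H$, and put
$\Rdy(r)=\{\rdy(r,r')\mid(r,r')\in H\}$.

\begin{figure}[t]
\hrule
\[
\begin{array}{lrcll}
s_1:&\st(r)&\LPif&\body r\\
s_2:&\st(r)&\LPif&\naf L & L\in\pbody r\\
s_3:&\st(r)&\LPif&L & L\in\nbody r\\[1.5ex]
s_4:&\head r&\LPif&\body r,\ \{\st(r')\mid r<r'\}\\[1.5ex]
d_1:&\head r&\LPif&\body r,\ \Rdy(r)\\
d_2:&\rdy(r,r')&\LPif&\naf(\pref r{r'}) & (r,r')\in H\\
d_3:&\rdy(r,r')&\LPif&(\pref r{r'}),\ \st(r'),\ \Rdy(r') & (r,r')\in H\\
d_4:&\pref r{r''}&\LPif&(\pref r{r'}),\ (\pref{r'}{r''})
 & (r,r')\in H,\ r''\in K\\
d_5:&\neg(\pref{r'}r)&\LPif&\pref r{r'} & r,r'\in K
\end{array}
\]
\caption{Rules of the translations $\TS$ and $\TD$, for $r\in\Pi$.}
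\label{fig:rules}
\medskip
\hrule
\end{figure}

\begin{definition}
For a statically ordered program $(\Pi,<)$, the program $\TS(\Pi,<)$ consists
of the rules $s_1$--$s_4$ of Figure~\ref{fig:rules}. For an ordered program
$\Pi$, the program $\TD(\Pi)$ consists of the rules $s_1$--$s_3$ and
$d_1$--$d_5$.
\end{definition}

For example, let $r_1$ be $b\LPif\naf c$, let $r_2$ be $c\LPif\naf b$, and let
$r_2<r_1$. Apart from the two rules defining the unused tag $\st(r_2)$,
translation $\TS$ gives
\[
b\LPif\naf c,\qquad c\LPif\naf b,\st(r_1),\qquad
\st(r_1)\LPif\naf c,\qquad \st(r_1)\LPif c.
\]
There is an answer set containing $b$. In an answer set containing $c$, the
atoms $c$ and $\st(r_1)$ could only be derived from each other, so no such
answer set exists.

\section{Properties of the Translations}

We begin with the strengthened form of the theorem of Delgrande, Schaub, and
Tompits.

\begin{theorem}\label{thm:static}
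Let $(\Pi,<)$ be a statically ordered program with $k$ rules. Then
$\TS(\Pi,<)$ has $k$ auxiliary atoms and size $O(\|\Pi\|+|{<}|)$. For every
context $Q$, deleting the tags is a bijection from the answer sets of
$\TS(\Pi,<)\cup Q$ to the $<$-preserving answer sets of $\Pi\cup Q$.
\end{theorem}

In the dynamic case, $\TD$ reproduces the preferred answer sets in full,
including all derived preference literals.

\begin{theorem}\label{thm:dynamic}
Let $\Pi$ be an ordered program with $k$ rules. Then $\TD(\Pi)$ has
$k+|H|\le2k$ tags and size $O(\|\Pi\|+|H|^2)$, which is $O(\|\Pi\|+k^2)$. For
every context $Q$, deleting the tags is a bijection from the answer sets of
$\TD(\Pi)\cup Q$ to the preferred answer sets of $\Pi\cup Q$. The last
statement also holds for $\TT(\Pi)\cup Q$.
\end{theorem}

Thus $\TS$, $\TD$, and $\TT$ all produce modular encodings. The next result
shows that, within this class, hardly any of the tags of $\TS$ can be saved.

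\begin{theorem}\label{thm:staticlb}
For all integers $t\ge1$ and $k\ge2$, there is a statically ordered program
$(\Pi,<)$ with $k$ rules and $\|\Pi\|+|{<}|\le3k^2$ such that every modular
encoding of it with fewer than $k^t$ rules has at least
\[
k-64\,t\log k-32
\]
auxiliary atoms.
\end{theorem}

Taking $t$ constant, and then $t=\lfloor(j-33)/(64\log k)\rfloor$, we obtain:

\begin{corollary}\label{cor:static}
\begin{enumerate}
\item Every translation of statically ordered programs into modular encodings
of polynomial size uses $k-O(\log k)$ auxiliary atoms in the worst case.
\item If $64\log k+33\le j\le k$, then, for some statically ordered program
with $k$ rules and size $O(k^2)$, every modular encoding with at most $k-j$
auxiliary atoms has at least $2^{(j-33)/64}/k$ rules.
\end{enumerate}
\end{corollary}

For dynamic preferences, the quadratic term in Theorem~\ref{thm:dynamic} is
unavoidable if the preference literals have to be output. A chain of
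$\Theta(k)$ preference facts has $\Theta(k^2)$ consequences, each of which must
be the head of a rule. This says little, since a user may be interested in the
regular atoms only, and Definition~\ref{def:modular} asks for no more. Our
final theorem shows that hiding the preferences saves at most polylogarithmic
factors in the worst case.

\begin{theorem}\label{thm:dynamiclb}
There is a constant $c>0$ with the following property. For all integers
$s\ge2$ and $1\le k\le2^s$, there is an ordered program with $k$ rules and size
$2k$ such that every modular encoding of it with at most $2^s$ rules has at
least
\[
c\,k^2/s^{66}-k
\]
auxiliary atoms.
\end{theorem}

Recall that the preference atoms derived by $\TD$ count as auxiliary here.
No effort has been made to optimise the exponent $66$.

\begin{corollary}
There are ordered programs with $k$ rules and size $2k$ all of whose modular
encodings have size $\Omega(k^2/\log^{66}k)$. Moreover, every translation of
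ordered programs into modular encodings of polynomial size uses
$\Omega(k^2/\log^{66}k)$ auxiliary atoms in the worst case.
\end{corollary}

For the first claim, take $s=\lceil2\log k\rceil$. An encoding then has either
more than $k^2$ rules or as many atoms as Theorem~\ref{thm:dynamiclb} demands.
For the second, take $s=\lceil C\log k\rceil$ with a sufficiently large
constant $C$.

\section{Further Issues}

We add three remarks on the scope of the lower bounds.

First, tags can indeed be traded for rules. Choose $j$ tags of $\TS(\Pi,<)$,
replace their occurrences in $s_4$ by the bodies of their defining rules in all
possible ways, and delete those defining rules. This leaves the closed sets of
Lemma~\ref{lem:tags} unchanged, so the result is a modular encoding with $k-j$
auxiliary atoms. If the bodies in $\Pi$ have length at most $b$, the number of
rules grows by a factor of at most $(b+1)^j$. For programs of size polynomial
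in $k$, this is $2^{O(j\log k)}$, to be compared with the bound
$2^{\Omega(j)}/k$ of Corollary~\ref{cor:static}.

Second, the two lower bounds have different causes. The static one comes from
waiting for higher rules to be defeated. The dynamic one comes from the
transitivity of $\prec$, which the hard programs exploit by testing preference
atoms in rule bodies. We do not know whether subquadratic size is always
possible when preference atoms occur in heads only.

Third, both proofs use the one-to-one correspondence as well as contexts
containing proper rules. They give no bound for translations that give up
either requirement, or whose target language has disjunction or aggregates.

\section{Comparison with Related Work}

The closest work is that of Delgrande, Schaub, and Tompits
\cite{dst00,dst03}, to whom the semantics and the tagging method are due.
Their general translation has $k^2+3k$ tags and $k^3$ ground transitivity
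rules. As they point out, it can be written compactly with variables; our
measure is the size after grounding. The static simplification in
\cite{dst03} already has linear size, but keeps three tags per rule and one
for each pair in the order. Our translations economise on theirs and propose
no new semantics.

Schaub and Wang~\cite{sw03} characterise this and related semantics by
operators that apply a rule once the applicability of all higher rules is
settled. The tag $\st$ implements this idea. Their own compilation follows
the pattern of $\TT$. Eiter, Faber, Leone, and Pfeifer~\cite{eflp03} compute
preferred answer sets with fixed meta-interpreters, aiming at rapid prototyping
rather than small ground programs. Asuncion, Zhang, and Zhou~\cite{azz14} study
preferences in first-order programs. We are not aware of earlier lower bounds
on the number of atoms or rules needed to compile order preservation.

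Definition~\ref{def:modular} adapts \emph{visible strong equivalence}
\cite{bjn20}, which combines strong equivalence~\cite{lpv01} with the
one-to-one faithfulness used by Janhunen~\cite{jan06}. The idea of probing a
reduct with facts and unary rules, used in Lemma~\ref{lem:probe}, comes from
\cite{lpv01}.

That lemma leads to questions of monotone complexity, from which we borrow
several tools. The counting in Theorem~\ref{thm:staticlb} is in the tradition
of rectangle bounds for Boolean sums; see~\cite{juk12}.
Theorem~\ref{thm:dynamiclb} uses Razborov's approximation method
\cite{raz85,ab87}, with robust sunflowers and spread families
\cite{ros14,alwz21}; such families are also used in lifting
theorems~\cite{lmmpz22}. Lemma~\ref{lem:spread} and the choice of a maximal
core in Lemma~\ref{lem:core} are standard there. Our graph of overlapping words
is of the kind used by Lincoln, Vassilevska Williams, and
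Williams~\cite{lvw18} to reduce clique detection to cycle detection. Combined
with~\cite{ab87}, their reduction already gives lower bounds with exponent
$2-\varepsilon$ for ordinary monotone circuits. Here the loss is only
polylogarithmic, recursion is allowed, and the bound is on the number of atoms
even when there are many more rules, of arbitrary length.

\section{Conclusion}

We have given two translations of ordered logic programs and shown that they
are nearly optimal among modular encodings. A static order can be compiled in
linear size with one new atom per rule, and in the worst case no modular
translation of polynomial size saves more than $O(\log k)$ of these atoms.
Dynamic preferences can be compiled with quadratic rather than cubic overhead,
which for modular encodings is best possible up to polylogarithmic factors. It
remains open to close these gaps, and to decide whether translations that are
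not modular can do substantially better.

\appendix

\section{Proofs}

\subsection{Correctness of the translations}

Let $P$ be a program in which tags occur neither under $\mathit{not}$ nor under
$\neg$. For sets $X,Z$ of literals without tags, let $\tags_X(Z)$ be the least
set $U$ of tags such that $Z\cup U$ is closed under those rules of $P^X$ whose
head is a tag. Call $Z$ \emph{closed}, for $P$ and $X$, if $Z\cup\tags_X(Z)$ is
closed under all of $P^X$.

\begin{lemma}\label{lem:tags}
The tag-free part of $\Cn(P^X)$ is the least closed set. Deleting tags is a
bijection from the answer sets of $P$ to the consistent sets $X$ that equal
the least closed set for $P$ and $X$.
\end{lemma}

\begin{proof}
Let $M=\Cn(P^X)$, with tag-free part $Z_0$. The set $Z_0\cup\tags_X(Z_0)$ is
contained in $M$ and is closed under the rules with a tag as head. It is also
closed under the other rules, since a tag-free head derived from a subset of
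$M$ lies in $Z_0$. Hence it equals $M$, and $Z_0$ is closed. If $Z$ is closed,
then $M\subseteq Z\cup\tags_X(Z)$, so $Z_0\subseteq Z$. The second claim
follows because $P^Y$ depends only on the tag-free part of $Y$.
\end{proof}

Fix $X$, and let $Z\subseteq X$. We say that $Z$ \emph{settles} $r$ if
\begin{itemize}
\item $r$ is generating for $X$ and $\pbody r\subseteq Z$; or
\item $r$ is not generating for $X$, and $\pbody r\not\subseteq X$ or $Z$
defeats $r$.
\end{itemize}
Note that $X$ settles every rule. By $s_1$--$s_3$, for both $\TS$ and $\TD$ and
every $r\in\Pi$, we have $\st(r)\in\tags_X(Z)$ iff $Z$ settles $r$.

\begin{proof}[Proof of Theorem~\ref{thm:static}]
The bounds are immediate. Let $P=\TS(\Pi,<)\cup Q$, and let $X$ be consistent
and tag-free. Call $r\in\Pi\cup Q$ \emph{eligible} at $Z\subseteq X$ if $r$ is
generating, $\pbody r\subseteq Z$, and $Z$ settles every $r'$ with $r<r'$. A
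set $Z\subseteq X$ is closed iff it contains the heads of all rules eligible at
$Z$. In particular, $X$ is closed iff it is closed under $(\Pi\cup Q)^X$. By
Lemma~\ref{lem:tags}, it suffices to show that $X$ is the least closed set iff
it is a $<$-preserving answer set of $\Pi\cup Q$.

Suppose that $X$ is the least closed set. Build a sequence of rules as follows.
If $Z$ is the set of heads listed so far, append a rule that is $<$-maximal
among the unlisted rules eligible at $Z$, as long as there is one. Throughout,
$Z\subseteq X$, since $X$ is closed. The final $Z$ is closed, and so equals
$X$. All generating rules are then eligible, so all have been listed.
Condition~1 of Definition~\ref{def:preserving} holds by construction. It gives
$X\subseteq\Cn((\Pi\cup Q)^X)$, so $X$ is an answer set. Now let $r$ be appended
at $Z$, and let $r<r'$, so that $Z$ settles $r'$. If $r'$ is not generating,
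this is Condition~3. If $r'$ is generating, then it is eligible at $Z$, by
transitivity of $<$. By the choice of $r$, it has already been listed. This is
Condition~2.

Conversely, let $X$ be a $<$-preserving answer set with enumeration
$\langle r_i\rangle$. Then $X$ is closed, so the least closed set $Z$ is
contained in $X$. If $Z_i\subseteq Z$, then Conditions~1--3 make $r_i$ eligible
at $Z$, whence $\head{r_i}\in Z$. By induction, $X\subseteq Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamic}]
Rules $s_1$--$s_3$, $d_1$, and $d_2$ have total size $O(\|\Pi\|+|H|)$, and rules
$d_3$--$d_5$ have total size $O(|H|^2)$. We apply Lemma~\ref{lem:tags} to the
three programs
\[
\TT(\Pi\cup Q),\qquad\TT(\Pi)\cup Q,\qquad\TD(\Pi)\cup Q,
\]
the first of which defines the preferred answer sets of $\Pi\cup Q$.

Call $Z$ \emph{normal} if $<_Z$ is the transitive closure of ${<_Z}\cap H$, and
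$\neg(\pref{r'}r)\in Z$ whenever $r<_Zr'$. For each of the three programs and
every $X$, the least closed set $Z$ is normal. Indeed, a derived preference
atom either corresponds to a pair in $H$ or is obtained from earlier ones by
transitivity. Conversely, the rules $d_4$ derive the atom joining the ends of
any path in ${<_Z}\cap H$, by induction on its length, and the rules $d_5$
supply the negative literals. These rules belong to all three programs.

Hence $X$ is the least closed set iff $X$ is normal and closed and has no
normal closed proper subset. It therefore suffices to fix a consistent normal
$X$ and a normal $Z\subseteq X$, and to show that closedness of $Z$ means the
same for the three programs.

The relation $<_X$ is transitive, and it is irreflexive because $X$ is
consistent. So we may define, by recursion from the maximal rules downwards:
$r$ is \emph{released} if, for every $r'$ with $r<_Xr'$,
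\begin{equation}\label{eq:released}
r<_Zr',\qquad Z\text{ settles }r',\qquad\text{and } r'\text{ is released.}
\end{equation}
The rules of $Q$ are released vacuously.

For the two programs built with $\TT$, the set $\tags_X(Z)$ contains one of
$\ap(r')$ and $\bl(r')$ iff it contains $\ok(r')$ and $Z$ settles $r'$.
Downward induction shows that, for each translated rule $r$, it contains
$\ok(r)$ iff $r$ is released.

For $\TD$, we show by downward induction that $\Rdy(r)\subseteq\tags_X(Z)$ iff
$r$ is released. By $d_2$, $d_3$, and the induction hypothesis, the inclusion
holds iff \eqref{eq:released} holds for all $r'$ with
$(r,r')\in{<_X}\cap H$. This is so if $r$ is released. Conversely, assume it,
and let $r<_Xr''$. As $X$ is normal, there is $(r,r')\in{<_X}\cap H$ with
$r'=r''$ or $r'<_Xr''$. In the first case \eqref{eq:released} holds for $r''$
by assumption. In the second, $r'$ is released, so $r''$ is settled and
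released, and $r<_Zr'<_Zr''$. Since $<_Z$ is transitive, \eqref{eq:released}
again holds for $r''$.

Being normal, $Z$ satisfies all transitivity and asymmetry rules. Thus, for
each of the three programs, $Z$ is closed iff it contains $\head r$ for every
released generating rule $r\in\Pi\cup Q$ with $\pbody r\subseteq Z$.
\end{proof}

\subsection{Reducts of modular encodings}

Both lower bounds start from the fact that modular encodings of the same
program must agree on what their reducts derive.

\begin{lemma}\label{lem:probe}
Let $P$ and $P'$ be modular encodings of the same ordered or statically ordered
program, and let $X$ be a set of regular atoms occurring in that program.
Suppose that $P'\cup X$ has exactly one answer set $Y'$ with visible part $X$.
Then $P\cup X$ has exactly one such answer set $Y$, and for all $Z\subseteq X$,
\[
\Cn(P^Y\cup Z)\subseteq Y\qquad\text{and}\qquad
\Cn(P^Y\cup Z)\cap X=\Cn((P')^{Y'}\cup Z)\cap X .
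\]
If $P$ has $q$ auxiliary atoms, then $|Y\setminus X|\le q$.
\end{lemma}

\begin{proof}
Existence and uniqueness of $Y$ follow from Definition~\ref{def:modular} with
context $X$. The inclusion holds because $Y=\Cn(P^Y\cup X)$. The last claim
holds because $Y$ is consistent and has visible part $X$.

For $Z\subseteq X$ and $a\in X$, consider the context
$Q=Z\cup\{b\LPif a\mid b\in X\}$. Let $Y_1$ be an answer set of $P\cup Q$ with
visible part $X$. Every superset of $X$ is closed under $Q$, so
\[
Y_1=\Cn(P^{Y_1}\cup Q)\subseteq\Cn(P^{Y_1}\cup X)\subseteq Y_1 .
\]
Thus $Y_1$ is an answer set of $P\cup X$, and $Y_1=Y$.

If $a\in\Cn(P^Y\cup Z)$, then $\Cn(P^Y\cup Q)$ contains $X$ and so equals $Y$.
Otherwise $\Cn(P^Y\cup Q)=\Cn(P^Y\cup Z)$, which lacks $a$ and so differs from
$Y$. Consequently, $a\in\Cn(P^Y\cup Z)$ iff $P\cup Q$ has an answer set with
visible part $X$. The same holds for $P'$ and $Y'$, and the programs $P\cup Q$
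and $P'\cup Q$ have the same visible parts of answer sets.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:staticlb}}

Put $w=\lfloor2t\log k\rfloor+1$. We prove the bound $k-32w$, which implies the
stated one. We may assume $k>32w$. Let $J=[w]\times[16]$ and $N=k-16w$.

\paragraph{A set system.}
There are sets $C_1,\dots,C_N\subseteq J$, each of size $w$, such that
\begin{equation}\label{eq:design}
\min(t,|I|)\cdot\Bigl|\bigcap_{i\in I}C_i\Bigr|\le w
\qquad\text{for every nonempty }I\subseteq[N].
\end{equation}
The case $|I|=1$ is trivial, and the case $|I|>t$ follows by passing to a
subset of size $t$. Let the $C_i$ be the graphs of independent uniformly random
functions $[w]\to[16]$. Fix $I$ with $|I|=v$, $2\le v\le t$, and put
$u=\lfloor w/v\rfloor+1$. The $v$ functions agree on at least $u$ arguments
with probability at most
\[
\binom wu16^{-(v-1)u}\le\bigl(\mathrm{e}\,v\,16^{1-v}\bigr)^u
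\le2^{-vu/2}\le2^{-w/2},
\]
where we used $\mathrm{e}v\le2^{3.5v-4}$ for $v\ge2$. There are at most
$k^t<2^{w/2}$ such sets $I$, so some choice satisfies \eqref{eq:design}. Put
$U_j=\{i\mid j\in C_i\}$ for $j\in J$.

\paragraph{The program.}
Let $\Pi$ consist of the $k$ rules
\[
r_i:\ z_i\LPif\naf b_{i,1},\dots,\naf b_{i,k}\quad(i\in[N]),
\qquad\qquad r'_j:\ a_j\LPif\quad(j\in J),
\]
and let the order consist of the pairs $r'_j<r_i$ with $i\in U_j$. Write
$B_i=\{b_{i,1},\dots,b_{i,k}\}$, $B=\bigcup_iB_i$, and
$X=B\cup\{a_j\mid j\in J\}$. The only answer set of $\Pi\cup X$ is $X$. It is
$<$-preserving, as one sees by listing the facts of the context first. In the
corresponding reduct of $\TS(\Pi,<)$, the tag $\st(r_i)$ is derived just from
the atoms of $B_i$, and $a_j$ is derived from $\{\st(r_i)\mid i\in U_j\}$.

Let $P$ be a modular encoding with fewer than $k^t$ rules and $q$ auxiliary
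atoms. Apply Lemma~\ref{lem:probe} with $P'=\TS(\Pi,<)$, and put
$F(Z)=\Cn(P^Y\cup Z)$. For $Z\subseteq B$ we get
\[
F(Z)\cap B=Z,\qquad\qquad
a_j\in F(Z)\ \text{ iff }\ Z\cap B_i\ne\emptyset\text{ for all }i\in U_j .
\]
Let $G=Y\setminus B$, so that $|G|\le q+16w$. For $g\in G$, define
\[
I(g)=\{i\in[N]\mid g\notin F(B\setminus B_i)\}.
\]
In particular, $I(a_j)=U_j$.

\paragraph{Counting.}
We claim that, for each $j\in J$,
\begin{equation}\label{eq:charge}
|U_j|\le\sum_{g\in G:\ I(g)\subseteq U_j}\min(t,|I(g)|).
\end{equation}
Form $Z$ by choosing one atom of $B_i$ for each $i\in U_j$, uniformly and
independently. If the body of a rule of $P^Y$ has at least $t$ atoms from $B$,
they all lie in $Z$ with probability at most $k^{-t}$. There are fewer than
$k^t$ rules, so we can fix a $Z$ for which this happens for no rule. Fix a
derivation of $F(Z)$ from $Z$, with one rule for each derived literal. Since
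$F(Z)\cap B=Z$, each rule used has fewer than $t$ body atoms from $B$.
Furthermore, every $g\in F(Z)\cap G$ has $I(g)\subseteq U_j$, because
$Z\subseteq B\setminus B_i$ for $i\notin U_j$.

Given $i\in U_j$, take the first $g\in G$ in the derivation with $i\in I(g)$.
It exists, since $a_j$ is derived. As $g\notin F(B\setminus B_i)$, some body
literal of the rule used for $g$ lies outside $F(B\setminus B_i)$. By the
choice of $g$, this literal is not in $G$, so it is in $B_i$. Charge $i$ to
$g$. Each $g$ is charged fewer than $t$ times, and only by members of $I(g)$.
This proves \eqref{eq:charge}.

Now $I(g)\subseteq U_j$ iff $j\in C_i$ for all $i\in I(g)$. Summing
\eqref{eq:charge} over $j$ and using \eqref{eq:design}, we obtain
\[
Nw=\sum_{j\in J}|U_j|
\le\sum_{g\in G:\ I(g)\ne\emptyset}
\min(t,|I(g)|)\,\Bigl|\bigcap_{i\in I(g)}C_i\Bigr|
\le(q+16w)\,w .
\]
Hence $q\ge N-16w=k-32w$.\qed

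\subsection{Proof of Theorem~\ref{thm:dynamiclb}}

The hard program asks many reachability questions about a sparse graph of
preferences. We show that an encoding with few atoms would accept a graph in
which all the answers are negative. Put
\[
m=4s,\qquad\ell=16s^2,\qquad\kappa=4\ell^3,\qquad d=\kappa^2 .
\]
We prove the bound $k^2/(8\ell^3d^5)-k$, where $8\ell^3d^5=2^{155}s^{66}$. It is
negative if $k<2\ell d^2$, so assume otherwise. Let $h\ge1$ be maximal with
$2\ell d^{h+1}\le k$, and let $N=d^h$. Then $N>k/(2\ell d^2)$, $N+1\le k$, and
$h\le s$.

\paragraph{The program.}
Consider the directed graph with vertex set $\mathbb Z_\ell\times[d]^h$ and
the $\ell dN$ edges
\[
(i,\,u_1\dots u_h)\to(i+1,\,u_2\dots u_{h+1}).
\]
The first component of a vertex is its \emph{layer}. For each $u\in[d]^h$,
take an additional copy $(*,u)$ of the vertex $(0,u)$. The program $\Pi$ has
\begin{itemize}
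\item a rule $z_v\LPif z_v$, named $n_v$, for each vertex or copy $v$;
\item a rule $(\pref v{v'})\LPif y_e$ for each edge $e=(v,v')$, where $v'$ is
replaced by its copy if it lies in layer $0$; and
\item a rule $o_u\LPif(\pref{(0,u)}{(*,u)})$ for each $u\in[d]^h$.
\end{itemize}
These are $(\ell+2+\ell d)N\le k$ rules. Add rules $z\LPif z$ with fresh atoms
to make exactly $k$.

Let $X$ consist of all atoms $y_e$ and $o_u$. Rules $r$ of the second and third
kind have $\Rdy(r)=\emptyset$, so they occur unchanged in $\TD(\Pi)$. The
remaining rules of $\Pi$ derive nothing. Thanks to the copies, $H$ is acyclic,
so no inconsistency can arise. Thus the tag-free part of
$\Cn(\TD(\Pi)^{Y'}\cup X)$ is consistent and independent of $Y'$. By
Lemma~\ref{lem:tags}, $\TD(\Pi)\cup X$ has exactly one answer set, and its
visible part is $X$.

Let $P$ be a modular encoding with at most $2^s$ rules and $q$ auxiliary
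atoms. Apply Lemma~\ref{lem:probe} with $P'=\TD(\Pi)$. Let $R$ consist of the
rules of $P^Y$ whose bodies lie in $Y$, together with the rules $g^*\LPif o_u$
for a new atom $g^*$. From now on, ``atom'' means a member of $Y\cup\{g^*\}$.
For a set $E$ of edges, put $F(E)=\Cn(R\cup\{y_e\mid e\in E\})$. The lemma gives
\begin{equation}\label{eq:walk}
y_e\in F(E)\text{ iff }e\in E,\qquad
g^*\in F(E)\text{ iff }E\text{ contains a closed walk of length }\ell .
\end{equation}
The program $R$ has at most $2^{s+1}$ rules, and there are at most $q+N+1$
atoms other than the $y_e$. We shall derive a contradiction from
\begin{equation}\label{eq:few}
q+N+1<N^2/(2\ell d).
\end{equation}
This proves the theorem, since $N^2/(2\ell d)-N-1\ge k^2/(8\ell^3d^5)-k$.

\paragraph{Spread sets and cores.}
A \emph{word} $x\in[d]^{\mathbb Z_\ell}$ defines a closed walk of length $\ell$
with vertex set
\[
V(x)=\{(i,\,x_i\dots x_{i+h-1})\mid i\in\mathbb Z_\ell\}
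\]
and edge set $E(x)$. The \emph{density} of a set of words is its size divided
by $d^\ell$. An \emph{arc} is the set of all vertices in $m$ cyclically
consecutive layers. A vertex set is \emph{narrow} if it lies in an arc and has
at most one vertex per layer. For $a\in\mathbb Z_\ell$, let $\Far(a)$ be the set
of vertices whose layers have cyclic distance at least $m$ from $a$. Since
$3m<\ell$, every arc lies in some $\Far(a)$. Finally, a random set $W$ is
\emph{$\sigma$-spread} if $\Pr[U\subseteq W]\le\sigma^{-|U|}$ for every set $U$.

\begin{lemma}\label{lem:spread}
Let $W$ be a $(\kappa/\ell)$-spread random set of at most $\ell$ vertices. With
probability at least $1-2^{-\ell}$, a uniformly random vertex set contains some
possible value of $W$.
\end{lemma}

\begin{proof}
Let $S$ contain each vertex independently with probability $\theta=1/(2\ell)$,
and put $\xi=\mathbb E_W[\theta^{-|W|}\mathbf 1_{W\subseteq S}]$. Then
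$\mathbb E\xi=1$. With $W'$ an independent copy of $W$, and
$\kappa/\ell=4\ell^2$,
\[
\mathbb E\xi^2=\mathbb E\,\theta^{-|W\cap W'|}
\le\mathbb E_W\sum_{U\subseteq W}\theta^{-|U|}\Pr[U\subseteq W']
\le\Bigl(1+\frac1{2\ell}\Bigr)^{\ell}<2 .
\]
By the Cauchy--Schwarz inequality, $\Pr[\xi>0]\ge1/2$. So the union of $\ell$
independent copies of $S$ contains a possible value of $W$ with probability at
least $1-2^{-\ell}$. This union contains each vertex independently with
probability at most $1/2$, and raising that probability to $1/2$ can only help.
\end{proof}

\begin{lemma}\label{lem:core}
Every set $\Omega$ of words of density $\beta>0$ has a \emph{core}: a vertex
set $T$ such that $\Omega_T=\{x\in\Omega\mid T\subseteq V(x)\}$ is nonempty and
\begin{enumerate}
\item $V(x)\setminus T$ is $\kappa$-spread for uniform $x\in\Omega_T$;
\item $\beta\le\kappa^{-|T|}$; and
\item if $\beta>d/N^2$, then $T$ is narrow.
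\end{enumerate}
\end{lemma}

\begin{proof}
Choose $T$ maximal under inclusion with $|\Omega_T|\ge\kappa^{-|T|}|\Omega|$;
the empty set satisfies this inequality. For nonempty $U$ disjoint from $T$,
maximality gives $|\Omega_{T\cup U}|<\kappa^{-|U|}|\Omega_T|$. This proves~(1).

The set $T$ has at most one vertex per layer. Let $C$ be the union of the sets
$\{i,\dots,i+h-1\}\subseteq\mathbb Z_\ell$ over the layers $i$ of $T$. The
condition $T\subseteq V(x)$ fixes $x$ on $C$, and $|C|\ge|T|$. Hence
\[
\beta\le\kappa^{|T|}d^{-|C|}\le\kappa^{-|C|}\le\kappa^{-|T|},
\]
which proves~(2). For~(3), suppose that $T$ is not narrow. If $|C|\ge4h$, then
$\beta\le\kappa^{-4h}=N^{-2}$. Otherwise $|C|<4h\le m$. Since $T$ is not
narrow, $C$ then has at least two maximal runs of consecutive positions. Each
run contains a layer of $T$, and its last $h-1$ positions are not layers of
$T$. So $|T|\ge2$ and $|C|\ge|T|+2(h-1)$, and we get
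$\beta\le\kappa^{-|T|}d^{2-2h}\le d/N^2$.
\end{proof}

\paragraph{Certificates.}
We assign to each atom a family of narrow sets, its \emph{certificates}. A
vertex set $W$ \emph{supports $g$ at $a$} if $W\cap\Far(a)$ contains a
certificate of $g$, or if there is a rule of $R$ with head $g$ such that
$W\cap\Far(a)$ contains a certificate of each of its body atoms. The families
are the least ones satisfying the following conditions.
\begin{description}
\item[(C1)] For each edge $e=(v,v')$, the set $\{v,v'\}$ is a certificate of
$y_e$.
\item[(C2)] Let $T\subseteq\Far(a)$ be narrow, and let $W$ be a
$(\kappa/\ell)$-spread random set of at most $\ell$ vertices. If $T\cup W$
supports $g$ at $a$ for every possible value of $W$, then $T$ is a certificate
of $g$.
\end{description}
The conditions are monotone, so the families can be generated by adding one
certificate at a time. Steps~1 and~2 show that $g^*$ has a certificate, and
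Step~3 shows that this is impossible.

\paragraph{Step 1: rules.}
Call a word $x$ \emph{bad} for a rule of $R$ if $V(x)$ contains a certificate
of each body atom, but there is no $a$ for which $V(x)\cap\Far(a)$ does so. We
claim that the set $\Omega$ of words bad for a given rule has density at most
$\kappa^{-2s}$.

Assume $\Omega\neq\emptyset$, let $T$ be a core, and let $g$ be a body atom.
There are $\ell$ arcs. So, for some arc $A$, the set $V(x)\cap A$ contains a
certificate of $g$ for at least a fraction $1/\ell$ of the words
$x\in\Omega_T$. Choose $x$ uniformly among these words, and put
$W=(V(x)\setminus T)\cap A$. For nonempty $U$,
\[
\Pr[U\subseteq W]\le\ell\kappa^{-|U|}\le(\kappa/\ell)^{-|U|}.
\]
Moreover, $(T\cap A)\cup W=V(x)\cap A$ supports $g$ at any $a$ with
$A\subseteq\Far(a)$. By (C2), $T\cap A$ is a certificate of $g$.

Thus $T$ itself contains a certificate of every body atom. As the words in
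$\Omega_T$ are bad, $T$ lies in no $\Far(a)$. Each vertex lies outside
$\Far(a)$ for exactly $2m-1$ values of $a$, so $|T|\ge\ell/(2m)=2s$. The claim
follows from Lemma~\ref{lem:core}(2). Altogether, the words that are bad for
some rule have density at most $2^{s+1}\kappa^{-2s}\le1/2$.

\paragraph{Step 2: atoms.}
For an atom $g$ and a layer $a$, let $\Omega(g,a)$ be the set of words $x$ such
that $V(x)$ supports $g$ at $a$ but contains no certificate of $g$. Its density
is at most $d/N^2$. Otherwise it has a narrow core $T$. Put $T'=T\cap\Far(a)$
and $W=V(x)\setminus T$, for uniform $x\in\Omega(g,a)_T$. Then $W$ is
$\kappa$-spread, and $T'\cup W$ agrees with $V(x)$ on $\Far(a)$, so it supports
$g$ at $a$. By (C2), $T'$ is a certificate of $g$. But $T'\subseteq V(x)$, a
contradiction.

By \eqref{eq:few}, the sets $\Omega(g,a)$ with $g$ different from all $y_e$
have total density at most $(q+N+1)\ell d/N^2<1/2$. So there is a word $x$ that
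lies in none of them and is bad for no rule.

By induction on derivations, $V(x)$ contains a certificate of every atom in
$F(E(x))$. For an atom $y_e$, this follows from \eqref{eq:walk} and (C1). Any
other atom $g$ is derived by a rule whose body atoms have certificates in
$V(x)$. Since $x$ is not bad for that rule, $V(x)$ supports $g$ at some $a$.
Since $x\notin\Omega(g,a)$, it contains a certificate of $g$. In particular,
$g^*$ has a certificate $T^*$.

\paragraph{Step 3: a graph without a closed walk of length $\ell$.}
Represent the layers by $0,\dots,\ell-1$. Given a colouring $\lambda$ of the
vertices with $0$ and $1$, let $E_\lambda$ consist of the edges leaving a layer
$i<\ell-1$ whose ends have equal colours, and the edges leaving layer $\ell-1$
whose ends have different colours. A closed walk of length $\ell$ in
$E_\lambda$ would change colour exactly once, which is impossible. By
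\eqref{eq:walk},
\begin{equation}\label{eq:reject}
g^*\notin F(E_\lambda)\qquad\text{for every }\lambda .
\end{equation}

Let $\lambda_a$ be $\lambda$ with the colours reversed in all layers $i>a$. An
edge leaving a layer other than $a$ belongs to $E_\lambda$ iff $\lambda_a$
agrees on its ends. Call a narrow set $T$ \emph{live} if $\lambda_a$ is
constant on $T$, where $a$ is any layer with $T\subseteq\Far(a)$. The choice of
$a$ is immaterial. Indeed, let $T\neq\emptyset$ lie in the arc $A$, and let
$a<a'$ be two choices. Neither is a layer of $A$. The colourings $\lambda_a$
and $\lambda_{a'}$ differ exactly on the layers $a+1,\dots,a'$, which therefore
include all layers of $A$ or none.

Fix an order in which the certificates are generated. For each pair $(g,T)$
added by (C2), fix the layer $a$ and the random set $W$ used. Call $\lambda$
\emph{good} if, for each such pair and each of the two colours, $\lambda_a$
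gives that colour to all vertices of some possible value of $W$.

If $\lambda$ is good and $T$ is a live certificate of $g$, then
$g\in F(E_\lambda)$. We prove this by induction on the order of generation.
For (C1), the edge leaves a layer other than $a$ whenever
$T\subseteq\Far(a)$, so it belongs to $E_\lambda$. For (C2), goodness provides
a value of $W$ such that $\lambda_a$ is constant on $T\cup W$. The earlier
certificates witnessing that $T\cup W$ supports $g$ at $a$ lie in
$(T\cup W)\cap\Far(a)$, and so are live. By the induction hypothesis,
$F(E_\lambda)$ contains $g$ or the whole body of a rule with head $g$. In
either case it contains $g$.

Now choose $\lambda$ uniformly at random, so that each $\lambda_a$ is uniform
as well. By \eqref{eq:few}, there are at most $k+k^2\le2^{2s+1}$ atoms. There
are at most $\ell(N+1)^m\le\ell\,2^{4s^2}$ narrow sets. By
Lemma~\ref{lem:spread}, $\lambda$ fails to be good with probability at most
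\[
2\cdot2^{2s+1}\cdot\ell\,2^{4s^2}\cdot2^{-\ell}<2^{-4s},
\]
since $12s^2>6s+6+2\log s$ for $s\ge2$. On the other hand, $T^*$ has at most
$m=4s$ vertices, so it is live with probability at least $2^{-4s}$. Hence some
good $\lambda$ makes $T^*$ live. Then $g^*\in F(E_\lambda)$, contradicting
\eqref{eq:reject}.\qed

\end{document}
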